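# A Short Proof of Utility-Preserving Unlearning in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Malladi, Arora and Sanyal showed that a separable topic model with $n$ words and $r$ topics, trained on $m$ documents, can unlearn on the order of $m/(r^2\sqrt{nr})$ of them and remain accurate. We give a short, self-contained proof for the same algorithms. The unlearning update does not depend on the coefficients from which it starts, so the trained and retrained models need no analysis. One bound on the distance to the ground truth gives both indistinguishability and utility. For large $m$, the argument also replaces $\sqrt{nr}$ by $\sqrt{\log(2nr)}$ in the deletion capacity.

## 1 Introduction

The owner of a trained model may be asked to remove some of its training data. Machine unlearning aims to honor such requests without training again (Cao & Yang, 2015). A provable guarantee has two parts: the output should look as if the deleted data had never been present, and it should remain accurate. The number of deletions for which both hold is the deletion capacity (Sekhari et al., 2021).

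Many such guarantees concern convex supervised learning (Guo et al., 2020; Neel et al., 2021). Wei et al. (2025) obtained one for topic models learned by the anchor word algorithm of Arora et al. (2013). Their proof relates four models: the true, trained, retrained and unlearned ones. It runs through ten lemmas and imports several perturbation results about the learner. *We prove their theorem from a single comparison with the true model, without importing any result on topic models or unlearning.*

### 1.1 Overview of Results

Theorem 2 of Wei et al. (2025), in the formal version of their Appendix B, asserts a deletion capacity of at least

$$
c\cdot\min\left\{\frac{m\epsilon}{r^2\sqrt{nr\log(1/\delta)}},\ \frac{0.001\,m}{r^2}\right\},\tag{1}
$$

where $c$ depends on the document distribution.

**Main Result (Informal version of Theorem 1 and Corollary 1).** The algorithms of Wei et al. have the deletion capacity (1). For fixed $\epsilon,\delta$ and large $m$, they can unlearn on the order of $m/(r^2\sqrt{\log(2nr)})$ documents.

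The proof rests on three observations.

1. The Newton step of the unlearning algorithm is applied to a quadratic. Its result depends only on the remaining word co-occurrences and the stored anchor words.
2. The reference run in the definition of unlearning takes the same step. Both runs therefore evaluate one formula on one matrix, possibly with different anchor words.
3. With either list of anchor words, this formula is close to the ground truth in Frobenius norm. This gives utility, and the triangle inequality gives the sensitivity bound.

## 2 Topic Models

We work in the setting of Wei et al. (2025). There are $n\ge2$ words and $r$ topics. The columns of the topic matrix $A^\star\in\mathbb R^{n\times r}$ lie in the probability simplex $\Delta_n$. To generate a document, draw $W\in\Delta_r$ from a prior and then draw $L\ge2$ words independently from $A^\star W$. Let $\mathcal D$ denote this model.

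Put $R^\star=\mathbb E[WW^\top]$ and $\theta^\star=(A^\star,R^\star)$. The topic probabilities are $\pi=\mathbb E[W]$, and the word probabilities are $f^\star=A^\star\pi$. The topic imbalance is $a=\max_{j,k}\pi_j/\pi_k$, so $\pi_k\ge1/(ar)$.

Let $\gamma>0$ be the condition parameter of $R^\star$. We use only that $\gamma\le\lambda_{\min}(R^\star)$. For the $\ell_1$ condition number $\min_{\|x\|_1=1}\|R^\star x\|_1$ of Arora et al. (2012), this follows by taking $x$ to be an eigenvector.

**Assumption 1 (Separability).** Each topic $k$ has an *anchor word* $i$, meaning that $A^\star_{ik}\ge p>0$ and the rest of row $i$ is zero.

**Assumption 2 (Tolerance and rare words).** The learner's tolerance satisfies $\epsilon_0\le1/\sqrt{nr}$, and every word has probability $f_i^\star\ge\mu:=\epsilon_0/(4ar)$.

These are Assumptions 1–3 of Wei et al., with the implied constant in the tolerance set to one. We write $\beta=\gamma p$, so $\beta\le p\le1$.

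## 3 Unlearning

**Definition 1 (Indistinguishability).** Random variables $X,X'$ are $(\epsilon,\delta)$-indistinguishable if $\Pr[X\in B]\le e^\epsilon\Pr[X'\in B]+\delta$ for every measurable $B$, and likewise with $X$ and $X'$ exchanged. Throughout, $\epsilon>0$ and $0<\delta<1$.

A learner $\mathcal A$ maps a corpus $S$ to a model $(A,R)$ and stores statistics $T(S)$. An unlearner $\mathcal U$ receives these together with a forget set $S_f\subseteq S$. The loss is the largest entrywise error, $h(A,R)=\|A-A^\star\|_\infty$, whose minimum is zero.

**Definition 2 (Utility-preserving unlearning; Wei et al., 2025).** Let $S\sim\mathcal D^m$. The pair $(\mathcal A,\mathcal U)$ has deletion capacity at least $m_U$ if both of the following hold.

1. With probability at least $0.9$ over $S$, for all $|S_f|\le m_U$, the outputs
$$\mathcal U(S_f,\mathcal A(S),T(S))\quad\text{and}\quad\mathcal U(\emptyset,\mathcal A(S\setminus S_f),T(S\setminus S_f))$$
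are $(\epsilon,\delta)$-indistinguishable.
2. With the expectation over $S$ and one draw of the algorithms' randomness,
$$\mathbb E\Big[\max_{|S_f|\le m_U}h\big(\mathcal U(S_f,\mathcal A(S),T(S))\big)\Big]\le0.01.$$

Documents do not determine an order of the topics, so we identify models that differ by a relabeling of topics. Thus $h$ uses the best labeling, and one may think of the topics as released in uniformly random order. The entrywise comparisons of Wei et al. also presuppose this convention.

We use a form of the Gaussian mechanism (Dwork & Roth, 2014) that holds for all $\epsilon>0$.

**Lemma 1 (Gaussian Mechanism).** *If $\|x-x'\|_2\le\sigma\epsilon/\big(2\sqrt{\epsilon+\log(1/\delta)}\big)$, then $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are $(\epsilon,\delta)$-indistinguishable. So are their images under any measurable map.*

*Proof.* Let $t=\|x-x'\|_2/\sigma$. Under either law, the log ratio of its density to the other is distributed as $\mathcal N(t^2/2,t^2)$. With probability at least $1-\delta$, this is at most $t^2/2+t\sqrt{2\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$. For the second claim, take preimages. ∎

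## 4 Learning and Unlearning Topic Models

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or pair of matrices, and $\dagger$ for the pseudoinverse. Row $i$ of $Q$ is $Q_i$, and $Q_P$ consists of the rows in a list $P$. The row sums of $Q$ are $f=Q\mathbf 1$, and its normalized rows are $\bar Q_i=Q_i/f_i$.

### 4.1 Learning Algorithm and Guarantees

The learner $\mathcal A_{\rm base}$ has three phases.

1. **Count co-occurrences.** For a document $d$, let $G^d\in\mathbb R^{n\times n}$ be the distribution of the ordered pair of words at two distinct, uniformly random positions. Let $Q^S$ be the average of $G^d$ over $S$. Its mean is $Q^\star=A^\star R^\star A^{\star\top}$, which has row sums $f^\star$.
2. **Select anchor words.** Take $Q=Q^S$ and start with an empty list. In a first pass, append $r$ times the word whose row $\bar Q_i$ is farthest from the span of the listed rows. In a second pass, replace each listed word in turn by the word whose row is farthest from the span of the other $r-1$. Break ties by index, and call the result $P(Q)$.
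3. **Fit topics.** Fit each $\bar Q_i$ by a convex combination of the selected rows, with coefficients $C_i^S$, and form a model from these coefficients.

The statistics $T(S)$ include $Q^S$, $P(Q^S)$ and the $C^S_i$. We need no property of the third phase. The original second phase begins by projecting to dimension $4\log n/\epsilon_0^2$. Under Assumption 2 this is at least $n$, so no reduction takes place.

We measure errors in co-occurrences by the norm

$$
\|E\|_{\rm row}=\max_i\frac{\|E_i\|+|E_i\mathbf 1|}{f_i^\star}.
$$

A co-occurrence matrix $Q$ is **$\eta$-accurate** if $\|Q-Q^\star\|_{\rm row}\le\eta$. Let $Q^F=Q^{S\setminus S_f}$.

**Lemma 2 (Sampling and Deletion).** *For $S\sim\mathcal D^m$ and every $S_f\subsetneq S$,*

$$
\mathbb E\|Q^S-Q^\star\|_{\rm row}^2\le\frac{4n}{m\mu},\qquad \|Q^F-Q^S\|_{\rm row}\le\frac{4|S_f|}{m\mu}.
$$

*Proof.* We have $\|G^d_i\|^2\le(G^d_i\mathbf 1)^2\le G^d_i\mathbf 1$, and the last quantity has mean $f_i^\star$. For $E=Q^S-Q^\star$, independence therefore bounds both $\mathbb E\|E_i\|^2$ and $\mathbb E|E_i\mathbf 1|^2$ by $f_i^\star/m$. Bounding the maximum by a sum gives $\mathbb E\|E\|_{\rm row}^2\le\sum_i4/(mf_i^\star)$.

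For the second claim, $Q^F-Q^S=\frac{|S_f|}{m}(Q^F-Q^{S_f})$, and every co-occurrence matrix has $\|Q\|_{\rm row}\le2/\mu$. ∎

### 4.2 Unlearning Algorithm and Guarantees

> **Algorithm 1 ($\mathcal U_{\rm base}$; Wei et al., 2025).**
>
> 1. Subtract the documents of $S_f$ to obtain $Q=Q^F$. Keep the stored list $P$.
> 2. For each word $i$, take one Newton step on $v\mapsto\|\bar Q_i-v\bar Q_P\|^2$ from $C_i^S$. Project the result onto $\Delta_r$ to obtain $\bar C_i$.
> 3. Normalize the columns of $\operatorname{diag}(f)\bar C$ to obtain $\bar A$. Set $\bar R=\bar A^\dagger Q\bar A^{\dagger\top}$.
> 4. Draw $\nu_A,\nu_R$ with independent $\mathcal N(0,\sigma^2)$ entries. Project the columns of $\bar A+\nu_A$ onto $\Delta_n$, and project $\bar R+\nu_R$ onto the positive semidefinite cone. Return the results $(\tilde A,\tilde R)$.

If a step is undefined, the algorithm returns a fixed model, so $h\le1$ always. The noise is calibrated to the capacity and has the same scale in both runs of Definition 2. Wei et al. reach their capacity when $\sigma\sqrt{\log(nr)}$ is a small constant. We fix it at that level:

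$$
\ell=\log(2nr),\qquad\sigma=\frac1{1000\sqrt\ell}.
$$

**Theorem 1 (Utility-Preserving Unlearning).** *Let*

$$
\kappa=\min\left\{1,\ \frac{\epsilon}{\sqrt{\ell\,(\epsilon+\log(1/\delta))}}\right\},\qquad c_0=\frac{\epsilon_0\beta^2}{Ka^2},\qquad m_0=\frac{Ka^3r^3n}{\epsilon_0\beta^4},
$$

*where $K$ is a sufficiently large absolute constant. If $m\ge m_0/\kappa^2$, then $(\mathcal A_{\rm base},\mathcal U_{\rm base})$ has deletion capacity at least $c_0\kappa m/r^2$.*

For $\delta\le1/2$, we have, up to absolute constants,

$$
\kappa\gtrsim\min\left\{1,\ \frac\epsilon\ell,\ \frac{\epsilon}{\sqrt{\ell\log(1/\delta)}}\right\}\gtrsim\min\left\{1,\ \frac{\epsilon}{\sqrt{nr\log(1/\delta)}}\right\}.\tag{2}
$$

Theorem 1 therefore gives (1) with $c$ of order $\epsilon_0(\gamma p)^2/a^2$. Since $n\le\epsilon_0^{-2}$, the threshold $m_0$ is at most of the order of the sample size that Wei et al. require for learning, for constant $L$.

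The condition $m\ge m_0/\kappa^2$ says that the capacity is at least of order $\sqrt m$. The original proof has a restriction of the same kind, $m_U=\Omega(\sqrt{m\mu})$, although its theorem statement omits it. Appendix B removes the restriction, at the price of non-explicit constants.

**Corollary 1.** *There is $c>0$ such that the deletion capacity is at least (1) for all sufficiently large $m$ and all $\epsilon,\delta$. Both $c$ and the threshold on $m$ depend only on $\mathcal D$ and the tolerance $\epsilon_0$.*

**Proof of Theorem 1.** Let $Y=\bar Q_P$. If $Y$ has full row rank, the Newton step from any point $v$ ends at

$$
v-(vY-\bar Q_i)Y^\top(YY^\top)^{-1}=\bar Q_iY^\dagger.
$$

The starting point cancels. Hence $(\bar A,\bar R)$ is a function $\Phi(Q,P)$ of the matrix and the list alone. Before adding noise, the two runs in Definition 2 compute

$$
\Phi\big(Q^F,P(Q^S)\big)\qquad\text{and}\qquad\Phi\big(Q^F,P(Q^F)\big).\tag{3}
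$$

The following deterministic lemma, proved in Appendix A, covers both.

**Lemma 3 (Recovery).** *Let $\Lambda=10^4ar/\beta^2$ and $\eta\le1/\Lambda$. If $Q$ and $Q'$ are $\eta$-accurate, then $\Phi(Q,P(Q'))$ is well defined and, after relabeling its topics,*

$$
\|\Phi(Q,P(Q'))-\theta^\star\|_F\le\Lambda\eta.
$$

Set $\eta=\kappa/(4000\Lambda)$ and $m_U=m\mu\eta/8$. For large enough $K$, we have $m_U\ge c_0\kappa m/r^2$ and $m\ge16000\,n/(\mu\eta^2)$. By Lemma 2 and Markov's inequality, $Q^S$ is $\eta/2$-accurate with probability at least $0.999$. On this event, $Q^F$ is $\eta$-accurate for every $|S_f|\le m_U$. Both models in (3) then lie within $\kappa/4000$ of $\theta^\star$.

*Indistinguishability.* Relabeling preserves the law of the noise and commutes with the projections, so we may label both models as in Lemma 3. Their distance is at most

$$
\frac{\kappa}{2000}=\frac{\sigma\kappa\sqrt\ell}{2}\le\frac{\sigma\epsilon}{2\sqrt{\epsilon+\log(1/\delta)}},
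$$

and Lemma 1 applies.

*Utility Preservation.* Projection onto $\Delta_n$ at most doubles the entrywise distance to a point $w\in\Delta_n$. To see this, let $\rho=\|x-w\|_\infty$. The projection of $x$ is $(x-\lambda\mathbf 1)_+$, for the unique $\lambda$ that makes the sum one. Since $(x-\rho\mathbf 1)_+\le w\le(x+\rho\mathbf 1)_+$, we have $|\lambda|\le\rho$, which proves the claim.

On the event above, $h\le2(1/4000+\|\nu_A\|_\infty)$ therefore holds for all $|S_f|\le m_U$. The standard bound on Gaussian maxima gives $\mathbb E\|\nu_A\|_\infty\le\sigma\sqrt{2\ell}$. Using $h\le1$ off the event, we obtain

$$
\mathbb E\max_{|S_f|\le m_U}h\le2\left(\frac1{4000}+\frac{\sqrt2}{1000}\right)+0.001<0.01.\qquad∎
$$

The proof still applies if $\sigma$ and $\kappa$ are multiplied by a common factor less than one. A smaller deletion budget thus permits proportionally less noise.

## 5 Related Works

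**Provable unlearning.** The algorithm and the capacity (1) are due to Wei et al. (2025), whose definition adapts that of Sekhari et al. (2021). We know of no other proof of their theorem. They compare the projected Newton step with the constrained least squares fit of a retrained model, and lose $\sqrt{nr}$ in passing from entrywise error to Euclidean sensitivity. Neither step occurs here. Lemma 3 also supplies the bound for $R$, which they leave to an analogous argument.

Several of our ingredients are familiar. Cao & Yang (2015) unlearn by subtracting from stored sums, and Guo et al. (2020) note that a Newton update is exact for least squares. Neel et al. (2021) prove indistinguishability by placing two runs near a common point and adding noise. Their common point is an empirical minimizer, while ours is the population parameter. Ginart et al. (2019) exploit discrete choices that rarely change under deletion, as we do in Appendix B. For strongly convex losses, Regehr et al. (2026) sharpen the analysis of Newton unlearning and give nearly optimal rates.

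**Anchor word recovery.** The route from approximate anchors to coefficients and then to topics follows Arora et al. (2013). Lemma 4 below is a version of their guarantee for anchor selection, which Wei et al. quote. We include a proof, based on the strong convexity idea of Gillis & Vavasis (2014) written as a variance identity. Barbarino & Gillis (2024) study the tightness of such bounds.

## 6 Conclusion

The deletion capacity of Algorithm 1 follows from the robustness of one recovery formula, because both runs in the definition of unlearning evaluate that formula on accurate co-occurrences. We have not optimized the absolute constants, and we have not treated the downstream results of Wei et al. It would be useful to have explicit constants in the range $m<m_0/\kappa^2$ as well.

## A From Accurate Co-occurrences to the Proof of Lemma 3

### A.1 Preliminaries

Throughout, $Q$ is $\eta$-accurate with $\eta\le1/\Lambda$, and $\tau=\eta/\beta\le1/(10^4ar)$.

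**Normalization.** Let $x,y$ be nonnegative vectors with positive sums $s,t$. The identity $t(x/s-y/t)=(x-y)-(s-t)x/s$ gives

$$
\|x/s-y/t\|\le\big(\|x-y\|+|s-t|\big)/t.\tag{4}
$$

Accuracy therefore implies

$$
\|\bar Q_i-\bar Q_i^\star\|\le\eta,\qquad|f_i-f_i^\star|\le\eta f_i^\star,\qquad\|Q-Q^\star\|_F\le\eta.
$$

**The population simplex.** We have $\bar Q^\star=C^\star V$, where

$$
C^\star=\operatorname{diag}(f^\star)^{-1}A^\star\operatorname{diag}(\pi),\qquad V=\operatorname{diag}(\pi)^{-1}R^\star A^{\star\top}.
$$

The rows of both matrices are probability vectors, and an anchor word $i$ for topic $k$ has $C_i^\star=e_k$. Separability gives $\sigma_{\min}(A^\star)\ge p$, so $V$ has full row rank and $\|V^\dagger\|\le1/\beta$.

Say that a word $s$ **represents** topic $k$ if $\|C_s^\star-e_k\|_1\le1/(8r)$. This property does not depend on $Q$, which lets us select words from one matrix and use them with another.

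Let $Y$ be obtained from $V$ by replacing any number of rows $V_k$ by rows $\bar Q_s$, with $s$ representing $k$. Each row of $YV^\dagger-I$ has norm at most $1/(8r)+\tau\le1/(2r)$. Hence $\|YV^\dagger-I\|\le1/2$, and

$$
\|zY\|\ge\beta\|zYV^\dagger\|\ge\tfrac\beta2\|z\|\qquad\text{for all }z\in\mathbb R^r.\tag{5}
$$

### A.2 Anchor Words

**Lemma 4.** *The words of $P(Q)$ can be ordered as $s_1,\dots,s_r$ so that $\|C^\star_{s_k}-e_k\|_1\le128\tau$ for all $k$.*

*Proof.* We show by induction, through both passes, that the listed words represent distinct topics. At a selection step, at most $r-1$ words are retained. Call their topics *taken* and the other topics *free*. Let $u_k$ be the component of $V_k$ orthogonal to the retained rows, and let $M=\max_k\|u_k\|\le1$.

Apply (5) with the retained rows as the replacements. For distinct free topics $j,k$, it gives $\|u_k\|\ge\beta/2$ and $\|u_k-u_j\|\ge\beta/2$. In particular, $M\ge\beta/2\ge1000\eta$. For a taken topic $j$, the row of its representative projects to zero, so $\|u_j\|\le\eta+M/8\le M/4$.

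Let $s$ be the word selected, and put $q=C_s^\star$ and $y=\sum_jq_ju_j$. Every true anchor word was a candidate, so $\|y\|\ge M-2\eta$. Thus

$$
\sum_{k,j}q_kq_j\|u_k-u_j\|^2=2\sum_kq_k\|u_k\|^2-2\|y\|^2\le8M\eta.
$$

By averaging, some $k$ satisfies

$$
\sum_jq_j\|u_k-u_j\|^2\le8M\eta.\tag{6}
$$

Convexity gives $\|u_k-y\|\le\sqrt{8M\eta}\le M/10$, so $\|u_k\|\ge3M/4$. Hence $k$ is free, and $\|u_k-u_j\|\ge M/2$ for every taken $j$.

All distances in (6) with $j\ne k$ are now at least $\beta/4$. Therefore

$$
\|q-e_k\|_1=2(1-q_k)\le256\eta/\beta^2\le1/(8r).
$$

So $s$ represents a free topic, which completes the induction.

In the second pass, every $j\ne k$ is taken. There (6) gives the stronger bound $2(1-q_k)\le64\eta/M\le128\tau$. ∎

### A.3 Proof of Lemma 3

Order $P=P(Q')$ by applying Lemma 4 to $Q'$. Put $J=C_P^\star$ and $Y=\bar Q_P$. By (5), $Y$ has full row rank and $\|Y^\dagger\|\le2/\beta$.

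**The coefficients.** Lemma 4 gives $\|z(I-J)\|_1\le128\tau\|z\|_1\le\|z\|_1/2$ for all $z$, so $J$ is invertible. Fix a word $i$ and take $z=C_i^\star J^{-1}$. From $z-C_i^\star=z(I-J)$ we get $\|z\|_1\le2$ and $\|z-C_i^\star\|_1\le256\tau$.

Since $\bar Q_i^\star=z\bar Q_P^\star$, we have $\|\bar Q_i-zY\|\le3\eta$, and hence $\|\bar Q_iY^\dagger-z\|\le6\tau$. Projection onto $\Delta_r$ is nonexpansive and fixes $C_i^\star$, so

$$
\|\bar C_i-C_i^\star\|\le262\tau.
$$

**The topic matrix.** Let $E=\operatorname{diag}(f)\bar C-A^\star\operatorname{diag}(\pi)$. Its rows satisfy

$$
\|E_i\|=\|(f_i-f_i^\star)\bar C_i+f_i^\star(\bar C_i-C_i^\star)\|\le263\tau f_i^\star.
$$

Put $w_k=\sum_i|E_{ik}|$. The word probabilities sum to one, so $\|w\|\le\sum_i\|E_i\|\le263\tau$. In particular $w_k<\pi_k$, and each column of $\operatorname{diag}(f)\bar C$ has a positive sum. By (4), column $k$ of $\bar A-A^\star$ has norm at most $2w_k/\pi_k$. Thus

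$$
\|\bar A-A^\star\|_F\le526\,ar\tau\le p\Lambda\eta/16.
$$

**The topic covariance.** The last bound gives $\sigma_{\min}(\bar A)\ge p/2$. So $H=\bar A^\dagger(A^\star-\bar A)$ satisfies $\|H\|_F\le\Lambda\eta/8\le1$, and

$$
\bar R=(I+H)R^\star(I+H)^\top+\bar A^\dagger(Q-Q^\star)\bar A^{\dagger\top}.
$$

As $\|R^\star\|\le1$, we obtain $\|\bar R-R^\star\|_F\le3\|H\|_F+4\eta/p^2\le\Lambda\eta/2$. Adding the errors in $\bar A$ and $\bar R$ proves the lemma. ∎

## B Proof of Corollary 1

This appendix is needed only to make the threshold on $m$ independent of $\epsilon$ and $\delta$, and to allow $\delta>1/2$ in (1).

**Lemma 5.** *There are $b>0$ and $m_1$, depending only on $\mathcal D$, such that the following holds for $m\ge m_1$. With probability at least $0.9$, $P(Q^F)=P(Q^S)$ for every $|S_f|\le b\sqrt m$.*

*Proof.* On $1/\Lambda$-accurate matrices, the retained rows are linearly independent at every selection step, by (5) and the proof of Lemma 4. Squared distances to their span are ratios of Gram determinants. After clearing denominators, $P(Q)$ is therefore determined by the signs of finitely many polynomials $g(Q-Q^\star)$.

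Let $\mathcal H$ be the linear span of the support of $G^d-Q^\star$. Almost surely, it contains $Q^S-Q^\star$ and every $Q^F-Q^\star$. Restrict the polynomials to $\mathcal H$ and discard those that vanish identically. Let $g_0$ be the lowest nonzero homogeneous part of $g$. Then

$$
m^{\deg(g_0)/2}\,g(z/\sqrt m)\longrightarrow g_0(z)\quad\text{uniformly on compact subsets of }\mathcal H.\tag{7}
$$

The union $\mathcal Z$ of the zero sets of the $g_0$ is closed and has measure zero in $\mathcal H$.

By the central limit theorem, $Z_m=\sqrt m(Q^S-Q^\star)$ converges in law to a nondegenerate Gaussian on $\mathcal H$. Choose $b>0$ so that the open set

$$
O=\{z\in\mathcal H:\ \|z\|_F<1/b,\ \operatorname{dist}(z,\mathcal Z)>3b\}
$$

has Gaussian measure above $0.95$. For large $m$, we then have $Z_m\in O$ with probability at least $0.9$.

By the identity in the proof of Lemma 2, if $|S_f|\le b\sqrt m$, then $Z_m'=\sqrt m(Q^F-Q^\star)$ is within $2b$ of $Z_m$. The segment joining them lies in the closed $2b$-neighborhood of $O$, a fixed compact set disjoint from $\mathcal Z$. For large $m$, (7) shows that no $g(z/\sqrt m)$ vanishes on this set. Each sign is thus the same at $Z_m$ and $Z_m'$. Both $Q^S$ and $Q^F$ are also $1/\Lambda$-accurate for large $m$, so the two lists agree. ∎

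*Proof of Corollary 1.* Let $m\ge\max\{m_0,m_1\}$. With our choice of $\sigma$, the algorithms do not depend on $\epsilon$ or $\delta$. Theorem 1, applied with any parameters for which $\kappa=1$, therefore gives utility for up to $c_0m/r^2$ deletions.

Suppose $\delta\le1/2$. By (2), we can choose $c$ so that (1) is at most $\kappa m\min\{c_0/r^2,\ b/\sqrt{m_0}\}$. If $m\ge m_0/\kappa^2$, Theorem 1 gives indistinguishability. Otherwise (1) is at most $b\sqrt m$. By Lemma 5 and (3), with probability at least $0.9$ the two runs then have identical output distributions for every permitted forget set.

Finally, suppose $\delta>1/2$. The case of parameters $(0.1,0.1)$ allows a number of deletions proportional to $m$, with total variation distance at most $e^{0.1}-1+0.1<1/2$ between the outputs. This implies $(\epsilon,\delta)$-indistinguishability for every $\epsilon$. Since (1) is at most $cm$, decreasing $c$ once more completes the proof. ∎
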